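\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\begin{document}

\title{Additivity of the classical capacity near entanglement-breaking and
Hadamard channels via a rescaling of Schmidt coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entanglement-breaking channels and their complements, the Hadamard channels,
have additive Holevo information. An arbitrarily small perturbation can take a
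channel out of either class, and the usual proofs then fail. We show that
additivity nevertheless survives. For every $d$ there is an $\varepsilon_d>0$
such that every finite-dimensional channel of input dimension at most $d$ that
lies within diamond distance $\varepsilon_d$ of one of the two classes has
additive Holevo information with every other finite-dimensional channel. Its
classical capacity therefore equals its Holevo information. Together with recent
general theorems, our estimate also gives a strong converse at this rate and
shows that product codewords are optimal to second order. The radius
$\varepsilon_d$ does not depend on the output dimension or on the other channel,
but the value that we obtain is extremely small. The proof magnifies a
hypothetical violation of additivity by rescaling the Schmidt coefficients of
the input, until it becomes large enough to contradict continuity. The recent
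additivity theorem for low-noise channels follows as a special case, with a
smaller radius.
\end{abstract}

\section{Introduction}

The classical capacity $C(\cN)$ of a quantum channel $\cN$ is the largest rate at
which many independent uses of $\cN$ can carry messages reliably. By the theorem
of Holevo, Schumacher, and Westmoreland \cite{Hol98,SW97},
\[
C(\cN)=\lim_{n\to\infty}\frac1n\chi(\cN^{\otimes n}),\qquad
\chi(\cN)\equiv\max_{\{p_x,\rho_x\}}I(X;B),
\]
where $I(X;B)$ is the mutual information between the label of an input ensemble
and the channel output. Hastings showed that entangled inputs can make $\chi$
strictly superadditive \cite{Has09}. One would therefore like to know for which
channels the limit can be removed.

Two long-standing classes of such channels are the entanglement-breaking channels
\cite{Sho02} and their complements, the Hadamard channels \cite{Hol07,KMNR07}.
Wilde, Winter, and Yang proved a strong converse for both \cite{WWY14}. Their
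treatment of Hadamard channels meets a revealing obstacle. The sandwiched R\'enyi
relative entropy conjugates the output by an operator close to the identity,
and this may push the complementary map just outside the entanglement-breaking
set. They avoid the difficulty by first moving the complement into the interior
of that set and then appealing to the continuity of $\chi$.

This raises a question about the two classes themselves: \emph{is additivity
really at risk just outside them, or only its proof?} The boundary of the
entanglement-breaking set is a natural place to ask. It contains every
classical channel and every measurement with at least two inputs and outputs, and
so the question includes whether a little residual coherence in a classical
device can make entangled codewords useful.

Continuity alone does not answer it. Leditzky, Kaur, Datta, and Wilde
\cite{LKDW18} bounded $C(\cN)-\chi(\cN)$ for approximately entanglement-breaking
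and approximately Hadamard channels, but their bounds stay positive at positive
distance. The difficulty is that product inputs saturate the additivity
inequality, so that there is no margin with which to absorb an error. Gour and
Friedland \cite{GF13} proved that the minimum output entropy is locally additive
near product inputs. Here we need a global statement, uniform over all partner
channels.

Exact additivity has recently been established for channels with a qubit input,
output, or environment \cite{AF26,Qubit26} and for phase-covariant channels
\cite{Wu26,SF26}. The closest earlier work is that of Zhang and Fang \cite{ZF26}.
Returning to the weak-noise regime studied by Amosov, Holevo, and Werner
\cite{AHW00}, they proved additivity for all channels with recovery error at most
$2^{-bd}$, where $d$ is the input dimension and $b$ is universal. They also showed
that an exponentially small radius is necessary. Their theorem concerns channels
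whose complement is almost constant. To our knowledge, no corresponding statement
was known around a general entanglement-breaking or Hadamard channel.

\section{Summary of results}

All systems in this paper are finite-dimensional, and logarithms are natural. With
$H$ the von Neumann entropy, put
\[
\widehat H_\cN(\rho)\equiv\min_{\sum_xp_x\rho_x=\rho}\sum_xp_xH(\cN(\rho_x)),
\qquad
\chi_\cN(\rho)\equiv H(\cN(\rho))-\widehat H_\cN(\rho),
\]
so that $\chi(\cN)=\max_\rho\chi_\cN(\rho)$. We call $\cN$ \emph{strongly additive}
if
\begin{equation}\label{eq:strong}
\widehat H_{\cN\otimes\cM}(\rho_{AA'})\ge
\widehat H_\cN(\rho_A)+\widehat H_\cM(\rho_{A'})
\end{equation}
for every channel $\cM$ and every state $\rho_{AA'}$. This is the strong form of
additivity studied in \cite{HS04,MSW04}.

\begin{theorem}\label{thm:main}
For every $d$ there is an $\varepsilon_d>0$ with the following property. If $\cN$
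has input dimension at most $d$ and $\|\cN-\cE\|_\diamond\le\varepsilon_d$ for
some entanglement-breaking or Hadamard channel $\cE$, then $\cN$ is strongly
additive.
\end{theorem}

Let $M^*(n,\gamma)$ be the largest number of messages that $n$ uses of $\cN$ can
carry with error probability at most $\gamma$, allowing entangled codewords. Let
$V_\gamma(\cN)$ be the minimum (for $\gamma\le1/2$) or the maximum (for
$\gamma>1/2$), over ensembles attaining $\chi(\cN)$, of the mean relative entropy
variance of the outputs with respect to their average. Let $\Phi$ be the standard
normal distribution function.

\begin{corollary}\label{cor:main}
Let $\cN$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item For every channel $\cM$, we have
$\chi(\cN\otimes\cM)=\chi(\cN)+\chi(\cM)$. Hence $C(\cN)=\chi(\cN)$, and at every
rate above $\chi(\cN)$ the success probability decays exponentially.
\item For every fixed $\gamma\in(0,1)$,
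$\log M^*(n,\gamma)=n\chi(\cN)+\sqrt{nV_\gamma(\cN)}\,\Phi^{-1}(\gamma)+o(\sqrt n)$.
\item Every bipartite state supported on the range of a Stinespring isometry of
$\cN$ has entanglement cost equal to its entanglement of formation.
\end{enumerate}
\end{corollary}

The decay in the first part uses the general strong converse of \cite{CT26}, and
the second part uses a criterion of Song and Fang \cite{SF26}. The third part
extends the theorem of Vidal, D\"ur, and Cirac \cite{VDC02} from
entanglement-breaking subspaces to all sufficiently close subspaces of the same
dimension. The radius must depend on $d$, by \cite[Proposition~3.1]{ZF26}. Our
value of $1/\varepsilon_d$ is a tower of exponentials of height at least $2d$, so
the advance over \cite{ZF26} is in the class of channels covered and not in the
radius.

The proof has five steps.
\begin{enumerate}
\item For a pure input with Schmidt coefficients $s_1\ge s_2\ge\cdots$, we compare
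the gap $\Gamma$ in \eqref{eq:strong} with $Q=\sum_ls_l^2\delta_l^2$. Here
$\delta_l$ measures how far the two channels are from being constant on the first
$l$ Schmidt vectors. The aim is to prove that $\Gamma\ge cQ$.
\item We show that two almost constant channels have weakly correlated outputs,
provided that the Schmidt coefficients are not too unequal.
\item We prove a rescaling inequality: along a line of input vectors, the second
difference quotient of the output entropy at a very small scale is almost bounded
below by its value at some larger scale. This rests on Hein\"avaara's tracial
joint spectral measure \cite{Hei23}.
\item The convex function $\widehat H$ behaves in the opposite way. A tail of small
Schmidt coefficients can therefore be enlarged while $\Gamma/Q$ stays small.
\item After at most $d^2$ enlargements, either step~2 applies to the whole input,
or $Q$ is much larger than the distance to an entanglement-breaking channel.
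Both alternatives force $\Gamma/Q$ to be larger than assumed.
\end{enumerate}
The next section fixes notation, and the subsequent ones follow this order.
Hadamard channels are treated last, by taking complements.

\section{Preliminaries}

\textbf{Conventions.} The letters $C,c$ denote positive constants that depend at
most on $d$ and may change from line to line. We write $\|\cdot\|$ for the operator
norm and $\|\cdot\|_2$ for the Euclidean and Hilbert--Schmidt norms. Inverses and
logarithms are taken on supports, and $\cN(u)$ means $\cN(\kb uu)$. A vector on
$BE$ is identified with a matrix $Z$ whose $B$-marginal is $ZZ^\dagger$; operators
on $E$ then act by right multiplication. Left and right multiplication by $\sigma$
are denoted by $\mathsf L_\sigma$ and $\mathsf R_\sigma$. The function
\[
\ell(x)\equiv x\log(e+1/x)
\]
is increasing. It satisfies $t\ell(x)\le\ell(tx)$ for $t\le1$, and the reverse
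inequality for $t\ge1$.

\textbf{Channels.} A dilation of $\cN:A\to B$ is an isometry $V:A\to BE$ with
$\cN=\Tr_EV(\cdot)V^\dagger$. We enlarge $E$ whenever convenient. Tracing out $B$
instead gives a complement $\cN^c$. A channel is entanglement-breaking if it is a
measurement followed by a state preparation, and Hadamard if its complements are
entanglement-breaking. Any two channels $\cN,\cE:A\to B$ have dilations with
\cite{KSW08}
\begin{equation}\label{eq:ksw}
\|V_\cN-V_\cE\|^2\le\|\cN-\cE\|_\diamond .
\end{equation}

\textbf{The additivity gap.} Let $\cM:A'\to B'$ be another channel, let $\psi_{AA'}$
be pure, and put $\omega=(\cN\otimes\cM)(\psi)$, $\chi_1=\chi_\cN(\psi_A)$, and
$\chi_2=\chi_\cM(\psi_{A'})$. Define
\[
\Gamma\equiv H(\omega)-\widehat H_\cN(\psi_A)-\widehat H_\cM(\psi_{A'})
=\chi_1+\chi_2-I(B;B').
\]
As $\widehat H$ is convex and its minimum is attained on pure ensembles,
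\eqref{eq:strong} follows once $\Gamma\ge0$ for all pure inputs. This formulation
is also the starting point of \cite{ZF26}. The first expression shows that $\Gamma$
is unchanged when both channels are replaced by their complements.

Measurements on one half of $\psi$ prepare exactly the ensembles of the other half.
Data processing thus gives $\chi_1\le I(B;A')$, and also
\begin{equation}\label{eq:EB}
I(B;B')\le\chi_2\qquad\text{if $\cN$ is entanglement-breaking.}
\end{equation}
If $u$ is a unit vector with $\lambda\kb uu\le\rho$, an ensemble containing $u$ with
weight $\lambda$ shows that
\begin{equation}\label{eq:single}
\lambda D(\cN(u)\|\cN(\rho))\le\chi_\cN(\rho),
\end{equation}
where $D$ is the relative entropy.

\textbf{The Bures distance.} Let $\beta(\rho,\sigma)$ be the least distance between
purifications of $\rho$ and $\sigma$. It is a metric, its square is jointly convex,
and $\beta^2\le\|\sqrt\rho-\sqrt\sigma\|_2^2\le D(\rho\|\sigma)$. For $X$ supported on
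the support of $\sigma$, put
$\|X\|_\sigma^2\equiv\langle X,(\mathsf L_\sigma+\mathsf R_\sigma)^{-1}X\rangle$. If
$\rho\le\Lambda\sigma$, then
\begin{equation}\label{eq:bures}
\tfrac12\beta(\rho,\sigma)\le\|\rho-\sigma\|_\sigma\le2\sqrt\Lambda\,\beta(\rho,\sigma).
\end{equation}
For the first inequality, put $\rho_t=(1-t)\sigma+t\rho$ and integrate the bound
$\|\frac d{dt}\sqrt{\rho_t}\|_2\le\|\rho-\sigma\|_{\rho_t}\le(1-t)^{-1/2}\|\rho-\sigma\|_\sigma$.
For the second, write $\rho-\sigma=Z(Z-Z')^\dagger+(Z-Z')Z'^\dagger$ with optimal
purifications, and use
$\|X\|_\sigma\le\min\{\|\sigma^{-1/2}X\|_2,\|X\sigma^{-1/2}\|_2\}$.

\section{Bounding information with the distance from a constant channel}

\begin{definition}
Let $\kappa(\cN)$ be the minimum of $\|V-V_0\|$, where $V$ dilates $\cN$ and $V_0$
dilates a constant channel.
\end{definition}

This quantity does not increase under restriction to an input subspace, and
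$\kappa(\cN\otimes\cM)\le\kappa(\cN)+\kappa(\cM)$. The next lemma is a version of the
information--disturbance trade-off \cite{KSW08}.

\begin{lemma}\label{lem:kappa}
Let $V,V_0$ attain $\kappa=\kappa(\cN)$.
\begin{enumerate}
\item[(a)] There is a $*$-homomorphism $\pi$ from operators on $A$ to operators on
$E$ such that $\|\pi(X)V-VX\|\le2\kappa\|X\|$ for all $X$.
\item[(b)] For unit vectors $u,u'$, we have
$\beta(\cN(u),\cN(u'))\le2\kappa\|u-u'\|_2$.
\item[(c)] If $\dim A\le d$, then $\kappa\le C\max_{u,u'}\beta(\cN(u),\cN(u'))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to an isometry into $E$, the map $V_0$ appends a fixed pure state and hands the
input to the environment. So there is a $*$-homomorphism with $\pi(X)V_0=V_0X$,
which proves (a).

For (b), adjust a phase so that $\langle u,u'\rangle\ge0$, and let $U$ be the plane
rotation with $Uu=u'$ and $\|U-\one\|=\|u-u'\|_2$. The operator $\one+\pi(U-\one)$ is
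a unitary on $E$. By (a), it maps $Vu$ to within $2\kappa\|u-u'\|_2$ of $Vu'$.

For (c), call the maximum $\beta_*$, and put $k=\dim A$ and $\tau=\cN(\one/k)$.
Convexity and \eqref{eq:bures} give $\|\cN(u)-\tau\|_\tau\le C\beta_*$ for all $u$.
By polarization, the Choi state $J$ satisfies
$\|J-\tau\otimes\one/k\|_{\tau\otimes\one/k}\le C\beta_*$. Hence $J$ and
$\tau\otimes\one/k$ have purifications at distance at most $C\beta_*$. These are the
Choi vectors of dilations of $\cN$ and of the constant channel with output $\tau$.
\end{proof}

\subsection{Regularity of the relative entropy of a marginal}

For a state $\tau$, define
\[
F_\tau(Z)\equiv\Tr\{ZZ^\dagger(\log ZZ^\dagger-\log\tau-\one)\}+1 .
\]
This equals $D(ZZ^\dagger\|\tau)$ when $\|Z\|_2=1$. It is continuously
differentiable, since $x^2\log x^2$ is. Its gradient for the real Hilbert--Schmidt
inner product is $\nabla F_\tau(Z)=2(\log ZZ^\dagger-\log\tau)Z$.

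\begin{lemma}\label{lem:grad}
On the convex set $\{Z:ZZ^\dagger\le\Lambda\tau\}$, where $\Lambda\ge1$,
\[
\|\nabla F_\tau(Z)-\nabla F_\tau(Z')\|_2\le C_\Lambda\,\ell(\|Z-Z'\|_2),
\]
with $C_\Lambda$ depending only on $\Lambda$. In particular, the gradient is bounded
there in terms of $\Lambda$.
\end{lemma}

\begin{proof}
The function $G_Z(z)=\tau^{-z}(ZZ^\dagger)^zZ$ is entire, with
$2G_Z'(0)=\nabla F_\tau(Z)$. We have $\|G_Z(z)\|_2\le\Lambda$ on $\Re z=\frac12$ and
$\|G_Z(z)\|_2\le1$ on $\Re z=-\frac12$. Put $x=\|Z-Z'\|_2$. A Lipschitz function of
Hermitian matrices has the same Lipschitz constant in the Hilbert--Schmidt norm.
Applying this to $y\mapsto y|y|^{2iv}$ and to the Hermitian dilations
$\left(\begin{smallmatrix}0&Z\\Z^\dagger&0\end{smallmatrix}\right)$ of $Z$ and $Z'$
gives
\[
\|G_Z(iv)-G_{Z'}(iv)\|_2\le\sqrt2\,|1+2iv|\,x\qquad(v\in\mathbb R).
\]
By the three-lines theorem, $(G_Z(z)-G_{Z'}(z))/(1+z)$ has norm at most
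$3x(2\Lambda/x)^{2|\Re z|}$ for $|\Re z|\le\frac12$. This is at most $3ex$ on the
circle of radius $1/(2\log(e+2\Lambda/x))$ about zero. Cauchy's estimate proves the
claim, and $Z'=0$ gives boundedness.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $\mathcal K\subseteq BE$ and $\mathcal K'\subseteq B'E'$ be subspaces of
dimension at most $2d$. Let $\Psi,\Psi'\in\mathcal K\otimes\mathcal K'$ be unit
vectors at distance $x$. Then $|I(B;B')_\Psi-I(B;B')_{\Psi'}|\le Cx$. If
$I(B;B')_{\Psi'}=0$, then $I(B;B')_\Psi\le Cx\ell(x)$.
\end{lemma}

\begin{proof}
Let $\tau$ and $\tau'$ be the marginals on $B$ and $B'$ of the maximally mixed states
on $\mathcal K$ and $\mathcal K'$. Consider $F_{\tau\otimes\tau'}-F_\tau-F_{\tau'}$,
with each term evaluated across the corresponding cut. This function equals
$I(B;B')$ on the unit sphere, and Lemma~\ref{lem:grad} applies to each term on the
unit ball with $\Lambda=4d^2$. Its gradient
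$2(\log\Psi_{BB'}-\log\Psi_B-\log\Psi_{B'})\ket\Psi$ vanishes when $\Psi_{BB'}$ is a
product state. Integrate along the segment from $\Psi'$ to $\Psi$.
\end{proof}

\subsection{Bounds in terms of Schmidt coefficients}\label{sec:schmidt}

Fix $\cN$ and $\cM$, both of input dimension $d$, and orthonormal bases
$\{\ket l\}$ of $A$ and $A'$. Let $\kappa_l$ and $\kappa_l'$ be the values of
$\kappa$ for their restrictions to the span of $\ket1,\dots,\ket l$, and put
$\delta_l=\max\{\kappa_l,\kappa'_l\}$. All three sequences are nondecreasing and
start at zero. For a nonzero vector $s$ with nonnegative entries, define
\[
\ket{\psi_s}=\frac1{\|s\|_2}\sum_ls_l\ket{ll},\qquad
\Gamma(s)=\|s\|_2^2\,\Gamma(\psi_s),\qquad Q(s)=\sum_ls_l^2\delta_l^2 .
\]

\begin{corollary}\label{cor:bounds}
Let $\|s\|_2=1$ and $s_1\ge\dots\ge s_d\ge0$. For the input $\psi_s$ and every $i$,
\begin{gather}
\chi_1\ge c\sum_ls_l^2\kappa_l^2,\label{eq:lower}\\
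\max\{\chi_1,I(B;B')\}\le I(B;A')\le Cx\ell(x),\quad\text{where }
x=\kappa_i+\Big(2\sum_{l>i}s_l^2\Big)^{1/2}.\label{eq:upper}
\end{gather}
The same holds with the channels interchanged. In particular,
$\chi_1+\chi_2\ge cQ(s)$.
\end{corollary}

\begin{proof}
For every unit vector $u$ in the span of $\ket1,\dots,\ket l$,
\eqref{eq:single} gives $s_l^2\beta(\cN(u),\cN(\psi_A))^2\le\chi_1$. Thus
$s_l^2\kappa_l^2\le C\chi_1$ by Lemma~\ref{lem:kappa}(c), and \eqref{eq:lower}
follows. For \eqref{eq:upper}, truncate $\psi_s$ after $i$ terms, normalize it, and
replace the dilation of $\cN$ by a closest constant one. This moves the dilated
vector by at most $x$ and makes $I(B;A')$ vanish. Apply Lemma~\ref{lem:cont}, with
$\mathcal K$ the sum of the ranges of the two dilations.
\end{proof}

\section{Correlations between two almost constant channels}

Besides $I(B;B')$, we need to control the second moment
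\[
W\equiv\|(\log\omega-\log\omega_B\otimes\omega_{B'})\sqrt\omega\|_2^2 .
\]
The following bound gains a logarithm over $\chi_1+\chi_2$. It is essential that it
loses only logarithms of the Schmidt coefficients.

\begin{proposition}\label{prop:weak}
Let $\ket\psi=\sum_{i\le k}\sqrt{\lambda_i}\ket{ii}$ be a unit vector, with $k\le d$
and $\lambda_i\ge\lambda$ for all $i\le k$. Put $m=\chi_1+\chi_2$. If $T\ge3$,
$\lambda\ge e^{-T/4}$, and $m\le e^{-6T}$, then
\[
I(B;B')+W\le C\,m\,\frac{\log^2(e/\lambda)}{T}.
\]
\end{proposition}

We first isolate an estimate on matrix elements between widely separated
eigenvalues.

\begin{lemma}\label{lem:tail}
Let $T\ge3$, and let $\rho,\tau$ be states with $\rho\le e^{T/4}\tau$. In an eigenbasis
of $\tau$ with eigenvalues $t_a>0$,
\[
\sum_{t_a>e^Tt_b}\frac{|\rho_{ab}|^2}{t_a}\le\frac CT\,D(\rho\|\tau).
\]
\end{lemma}

\begin{proof}
Put $n_a=\lfloor\log t_a\rfloor$. Define $Z_{ab}=\rho_{ab}/t_a$ if $n_a-n_b\ge T-1$,
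and $Z_{ab}=0$ otherwise. Then $S\equiv\|\sqrt\tau Z\|_2^2=\langle Z,\rho-\tau\rangle$
bounds the sum in question, and $\|Z\sqrt\tau\|_2^2\le e^{2-T}S$.

The matrix $Z$ is a truncation of $\tau^{-1/2}X\tau^{1/2}$, where
$X=\tau^{-1/2}\rho\tau^{-1/2}$ has norm at most $e^{T/4}$. Its part with $n_a-n_b=j$ is
a direct sum of blocks, each of norm at most $e^{T/4}e^{(1-j)/2}$. Summing over $j$
gives $\|Z\|\le Ce^{-T/4}$.

Write $D=D(\rho\|\tau)$. If $S\le\|Z\|^2D$, we are done. Otherwise,
\[
\|\sqrt\rho Z\|_2^2\le2S+2\|Z\|^2\|\sqrt\rho-\sqrt\tau\|_2^2\le4S.
\]
We use the integral representation \cite{LR99}
\[
D=\int_0^1(1-t)\big\langle\rho-\tau,
\big(t\mathsf L_\rho+(1-t)\mathsf R_\tau\big)^{-1}(\rho-\tau)\big\rangle\,dt,
\]
which can be checked in the eigenbases of $\rho$ on the left and $\tau$ on the right.
The Cauchy--Schwarz inequality with the test matrix $Z$ yields
$D\ge S\int_0^1(1-t)(4t+e^{2-T})^{-1}dt\ge cST$.
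\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
\emph{Reduction to a quadratic form.} For a state $\sigma$ with eigenvalues $r_a>0$,
put
\[
N_\sigma(X)=\sum_{a,b}\frac{|X_{ab}|^2}{\max\{r_a,r_b\}}\big(1+|\log(r_a/r_b)|\big)^2 .
\]
Evaluating on matrix units shows that $N_\sigma(X)$ agrees up to universal factors with
\[
\int_0^1\big\langle X,\big[(\mathsf L_\sigma+v\mathsf R_\sigma)^{-1}
+(v\mathsf L_\sigma+\mathsf R_\sigma)^{-1}\big]X\big\rangle\log(1/v)\,dv .
\]
Take $\sigma=\omega_B\otimes\omega_{B'}$, $\Delta=\omega-\sigma$, and
$\omega_t=\sigma+t\Delta$. Since $\omega_t\ge(1-t)\sigma$, the integral formula gives
$N_{\omega_t}(\Delta)\le CN_\sigma(\Delta)/(1-t)$.

Let $J_t=\frac d{dt}\log\omega_t$. In an eigenbasis of $\omega_t$, it is obtained by
multiplying the entries of $\Delta$ by divided differences of the logarithm. So
$\Tr\Delta J_t$ and $\|J_t\sqrt{\omega_t}\|_2^2$ are both at most
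$CN_{\omega_t}(\Delta)$. Using $\omega\le\omega_t/t$, we find
\[
I(B;B')=\int_0^1(1-t)\Tr\Delta J_t\,dt\le CN_\sigma(\Delta),\qquad
\sqrt W\le\int_0^1\frac{\|J_t\sqrt{\omega_t}\|_2}{\sqrt t}\,dt\le C\sqrt{N_\sigma(\Delta)}.
\]
(For $\omega$ singular on the support of $\sigma$, use continuity.) Now
\[
\Delta=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\;X^{ij}\otimes Y^{ij},\qquad
X^{ij}=\cN(\kb ij)-\langle j|i\rangle\,\omega_B,\quad
Y^{ij}=\cM(\kb ij)-\langle j|i\rangle\,\omega_{B'}.
\]
As $\sqrt{N_\sigma}$ is a norm, it suffices to bound each term. Taking adjoints, we
may assume that $\lambda_j\le\lambda_i$.

\emph{Estimates for one channel.} Put $\tau=\omega_B$, with eigenvalues $t_a$. Let $\nu$
be the measure that has mass $|X^{ij}_{ab}|^2/\max\{t_a,t_b\}$ at the point
$x=\log(t_a/t_b)$, for each $a,b$. Define $\nu'$ from $Y^{ij}$ in the same way. Both
measures satisfy
\begin{equation}\label{eq:nu}
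\int e^{x_-}d\nu\le\frac1{\lambda_i},\qquad
\int e^{x_+}d\nu\le\frac1{\lambda_j},\qquad
\nu(\mathbb R)\le\frac{Cm}{\lambda^2},\qquad
\nu(|x|>T)\le\frac{Cm}{\lambda_jT},
\end{equation}
where $x_\pm=\max\{\pm x,0\}$. Indeed, the first two integrals are
$\|\tau^{-1/2}X^{ij}\|_2^2$ and $\|X^{ij}\tau^{-1/2}\|_2^2$. For $i\ne j$ we have
$X^{ij}=Z_iZ_j^\dagger$, where $Z_l$ is the dilated image of $\ket l$ and
$\lambda_lZ_lZ_l^\dagger\le\tau$. For $i=j$, both integrals equal
$\Tr\{\cN(\kb ii)^2\tau^{-1}\}-1\le1/\lambda_i$.

For the last two bounds, write $X^{ij}$ by polarization as a combination, with
coefficients of modulus at most one, of at most four operators $\cN(u)-\tau$ with $u$
a unit vector in the span of $\ket i,\ket j$. We have $\cN(u)\le\tau/\lambda$, and
$D(\cN(u)\|\tau)\le m/\lambda_j$ by \eqref{eq:single}. Now apply \eqref{eq:bures} and
Lemma~\ref{lem:tail}, respectively.

\emph{Combining the channels.} From the definitions,
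\[
N_\sigma(X^{ij}\otimes Y^{ij})=\iint(1+|x+y|)^2\,e^{(|x|+|y|-|x+y|)/2}\,d\nu(x)\,d\nu'(y).
\]
On the region $x>T$, $y<-T$, the integrand is at most
$C\log^2(e/\lambda)\,(e^{-y}+\lambda e^x)$. This is clear if $x+y\le0$. If $z=x+y>0$,
it follows from $(1+z)^2\le C\log^2(e/\lambda)(1+\lambda e^z)$. By \eqref{eq:nu}, the
region contributes at most
\[
C\log^2(e/\lambda)\,\frac m{\lambda_jT}\Big(\frac1{\lambda_i}+\frac\lambda{\lambda_j}\Big)
\le\frac{Cm\log^2(e/\lambda)}{\lambda_i\lambda_jT}.
\]
The region $x<-T$, $y>T$ is symmetric. Elsewhere the integrand is at most
$e^T(1+|x|)^2(1+|y|)^2$. H\"older's inequality and \eqref{eq:nu} give
\[
\int(1+|x|)^2d\nu\le C\int e^{|x|/4}d\nu\le Cm^{3/4}\lambda^{-2}.
\]
So the remaining contribution is at most $Ce^Tm^{3/2}\lambda^{-4}\le Cme^{-T}$.
Multiplying by $\lambda_i\lambda_j$ completes the proof.
\end{proof}

\section{A rescaling inequality for the output entropy}

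For a function $f$ that is differentiable at zero, write
\[
f[t]\equiv\frac{f(t)-f(0)-tf'(0)}{t^2}.
\]

\begin{proposition}\label{prop:scale}
There are universal constants $p\ge1$ and $C$ such that the following holds. Let $\cT$
be a channel with a qubit input, and put
\[
h(t)=(1+t^2)\,H\Big(\cT\Big(\frac{\ket0+t\ket1}{\sqrt{1+t^2}}\Big)\Big).
\]
Suppose that $M\ge2$, $\delta\ge\max\{\kappa(\cT),e^{-M}\}$, $0<r\le M^{-2}$, and
$0<\theta\le rM^{-2p}$. Then there is an $R\in[rM^{-p},r]$ with
\[
h[R]\le h[\theta]+C\delta^2/M .
\]
\end{proposition}

There is no lower bound on $\theta$ here, and the error is proportional to $\delta^2$.
Both features are needed below. The proof reduces to a scalar inequality through the
following result.

\begin{theorem}[{\cite[Theorem~1.4]{Hei23}}]\label{thm:hei}
For Hermitian matrices $X,Y$ there is a positive measure $\mu$ on $\mathbb R^2$ with
the following property. If $f$ is measurable, $f(x)/x$ is locally integrable, and
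$\widetilde f(x)=\int_0^1\frac{1-v}{v}f(vx)\,dv$, then for all real $t,t'$,
\[
\Tr\widetilde f(t'X+tY)=\int f(t'a+tb)\,d\mu(a,b).
\]
\end{theorem}

Put $\varphi(x)=x^2\log x^2$ and $g(x)=3+(2x-\varphi(1+x))/x^2$, with $g(0)=0$. The
function $g$ is continuous on $\mathbb R$. Its expansions at zero and at infinity give
a universal $c_0\ge1$ such that
\begin{equation}\label{eq:g}
|g(x)|\le c_0|x|,\qquad |g(x)+2\log(1+|x|)|\le c_0 .
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $\xi=e^{6c_0}$ and $r>0$, and let $N\ge1$ be an integer. For $0\le i\le N$, put
$R_i=r\xi^{i-N}$, and let $w_i$ be probability weights proportional to $2^{-i}$. If
$0<\theta\le r\xi^{-2N}$, then for every real $u$,
\[
\sum_iw_i\,g(R_iu)\le g(\theta u)+7c_02^{-N}.
\]
\end{lemma}

\begin{proof}
If $|\theta u|>2^{-N}$, then $(1+|R_iu|)/(1+|\theta u|)\ge\xi^N/(2^N+1)\ge\xi/3$. Hence
$g(R_iu)\le g(\theta u)$ for every $i$, by \eqref{eq:g}.

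Otherwise $g(\theta u)\ge-c_02^{-N}$, and it suffices to show that
$\sum_i2^{-i}g(R_iu)\le6c_02^{-N}$. Let $j$ be the first index with $|R_ju|\ge1$, or
$j=N$ if there is none. The terms with $i<j$ sum to at most
$c_0\sum_{i<j}2^{-i}\xi^{i-j+1}\le4c_02^{-j}$. Since $g\le c_0$, the others sum to at
most $2c_02^{-j}$. This settles the case $j=N$. If $j<N$, then
$g(R_{j+1}u)\le c_0-2\log\xi$. That lowers the total by $6c_02^{-j}$ and makes it
nonpositive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
\emph{Removing the motion of the environment.} Let $Z_0,Z_1$ be the dilated images of
$\ket0,\ket1$. Put $\tau=\cT(\one/2)$ and $F=F_\tau$. Lemma~\ref{lem:kappa}(a), applied to
$\kb10-\kb01$, gives a skew-Hermitian $K$ with
\begin{equation}\label{eq:K}
\|K\|\le1,\qquad\|Z_1-Z_0K\|_2\le2\kappa(\cT),\qquad\|Z_0+Z_1K\|_2\le2\kappa(\cT).
\end{equation}
With $\phi=\arctan t$, the matrix $U(t)=(Z_0\cos\phi+Z_1\sin\phi)e^{-\phi K}$ purifies the
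output state in the definition of $h(t)$. Thus $h(t)+(1+t^2)F(U(t))$ is a polynomial of
degree at most two. Moreover,
\[
\frac{dU}{d\phi}=\big((Z_1-Z_0K)\cos\phi-(Z_0+Z_1K)\sin\phi\big)e^{-\phi K}.
\]
So the first three derivatives of $U$ on $[0,1]$ are $O(\delta)$, and
\[
U(t)=Z_0+tU_1+t^2U_2+O(t^3\delta),\qquad U_1=Z_1-Z_0K,\quad\|U_2\|_2\le C\delta.
\]
Both $U(t)$ and $Z_0+tU_1$ lie in the set of Lemma~\ref{lem:grad} for a universal $\Lambda$.
By Lemma~\ref{lem:kappa}(b) and convexity, every output of $\cT$ is within Bures distance
$C\delta$ of $\tau$. Since $\nabla F$ vanishes at purifications of $\tau$,
Lemma~\ref{lem:grad} gives $\|\nabla F(U(t))\|_2\le C\ell(\delta)$. Integrating the
gradient along the segment from $Z_0+tU_1$ to $U(t)$, and along the curve $U$, we obtain
\begin{align*}
F(U(t))&=F(Z_0+tU_1)+t^2\,\Re\langle\nabla F(Z_0),U_2\rangle+O(t^2\delta\,\ell(t\delta)),\\
t^2F(U(t))&=t^2F(Z_0)+O(t^2\delta\,\ell(t\delta)).
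\end{align*}

Let $X,Y$ be the Hermitian dilations of $Z_0,U_1$, and put
$f(t)=-\frac12\Tr\varphi(X+tY)$. Then $f(t)+F(Z_0+tU_1)$ is also a polynomial of degree
at most two. For $t\le M^{-2}$ we have
$\delta\ell(t\delta)\le\delta^2(\ell(t)+tM)\le C\delta^2/M$. Therefore
\begin{equation}\label{eq:hf}
h[t]=f[t]+\text{const}+O(\delta^2/M)\qquad(0<t\le M^{-2}).
\end{equation}

\emph{Reduction to scalars.} In Theorem~\ref{thm:hei}, the transform of $x^2$ is $x^2/6$,
and that of $\varphi$ is $\varphi/6$ plus a multiple of $x^2$. Hence
$3\int b^2d\mu=\|U_1\|_2^2\le4\delta^2$, and
\[
f(t)=-3\int\varphi(a+tb)\,d\mu+\text{a polynomial of degree at most two}.
\]
We may differentiate under the integral, because the theorem applied to $|x|$ and $|x|^3$
shows that $\mu$ has finite first and third moments. The difference quotient of
$t\mapsto-\varphi(a+tb)$ is
\[
b^2\big(g(tb/a)-3-\log a^2\big)\quad\text{if }a\ne0,\qquad
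-b^2\log(t^2b^2)\quad\text{if }a=0 .
\]
The latter is nonincreasing in $t>0$. Take $N=\lceil\log_2M\rceil$ and $p=2\log_2\xi$, so
that $\xi^N\le M^p$. Integrating Lemma~\ref{lem:scalar} against $3b^2d\mu$ gives
\[
\sum_iw_if[R_i]\le f[\theta]+28c_0\delta^2/M .
\]
By \eqref{eq:hf}, one of the $R_i\in[rM^{-p},r]$ has the required property.
\end{proof}

\section{Rescaling a violation of additivity}\label{sec:rescale}

We return to the setting of Section~\ref{sec:schmidt}. Throughout this section, $L$ is a
parameter that is sufficiently large in terms of $d$. Put
\[
q=2p+3,\qquad L_k=\max\{L,\log(1/\delta_k)\},
\]
with $L_k=\infty$ and $1/L_k=0$ if $\delta_k=0$. The sequence $L_k$ is nonincreasing.

\begin{definition}
A vector $s$ is \emph{$\eta$-bad} if $s_1\ge\dots\ge s_d>0$ and $\Gamma(s)\le\eta Q(s)$.
Its \emph{head} at $k$ is $(s_1,\dots,s_k,0,\dots,0)$. This head is \emph{regular} if
$\delta_k\le e^{-L}$ and $s_k\ge L_k^{-qd}s_1$.
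\end{definition}

\begin{lemma}\label{lem:head}
Let $x$ be a regular head, normalized to a unit vector. For the input $\psi_x$, with
$m=\chi_1+\chi_2$,
\[
W\le L^{-1/2}m,\qquad\Gamma(x)\ge m/2,\qquad Q(x)\le Cm .
\]
\end{lemma}

\begin{proof}
The last bound is Corollary~\ref{cor:bounds}. If $\delta_k=0$, all of the quantities
vanish. Otherwise, \eqref{eq:upper} with $i=k$ gives $m\le Ce^{-L_k}$. Apply
Proposition~\ref{prop:weak} with $T=L_k/7$ and $\lambda=L_k^{-2qd}/d$. It gives
$I(B;B')+W\le Cm(\log L_k)^2/L_k\le L^{-1/2}m$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $s$ be $\eta$-bad, with $0\le\eta\le L^{-1/4}$ and with a regular head at $k<d$. Let
$y$ be the tail $(0,\dots,0,s_{k+1},\dots,s_d)$, normalized to a unit vector. Suppose that
$M\ge L$ and $\bar\delta\equiv\sqrt{Q(y)}\ge e^{-M}$. Then multiplying the tail by a
suitable factor gives an $(\eta+CL^{-1/2})$-bad vector $s'$ with
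\[
s'_{k+1}\ge d^{-1/2}M^{-2p-2}\,s'_k .
\]
\end{lemma}

\begin{proof}
By homogeneity, assume that $s=x+\theta y$ with $x$ the normalized head. Note that
$y_{k+1}\ge d^{-1/2}$. Put $r=x_kM^{-2}$. If $\theta>rM^{-2p}$, we take $s'=s$. So assume
that $\theta\le rM^{-2p}$. Let $\cT$ be the channel that encodes $\ket0,\ket1$ as
$\psi_x,\psi_y$ and then applies $\cN\otimes\cM$.

\emph{We have $\kappa(\cT)\le C\bar\delta$.} Let $v$ be a unit vector in the span of
$\psi_x,\psi_y$. For $l>k$, its projection onto the span of $\ket{11},\dots,\ket{ll}$ has
norm at least $d^{-1/2}$. Let $v_l$ be this projection, normalized, and put $v_k=\psi_x$.
Then $\|v_l-v_{l-1}\|_2\le2\sqrt d\,y_l$ for all $l>k$. Both vectors lie in a subspace on
which $\cN\otimes\cM$ has $\kappa\le2\delta_l$. By Lemma~\ref{lem:kappa}(b) and the triangle
inequality, the outputs for $v$ and $\psi_x$ are at Bures distance at most
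$8\sqrt d\sum_ly_l\delta_l\le8d\bar\delta$. Lemma~\ref{lem:kappa}(c) proves the claim.

\emph{The derivative $h'(0)$ is small.} Use $Z_0,Z_1,K$ from \eqref{eq:K}, and put
$\omega=Z_0Z_0^\dagger$. Then $h'(0)=-2\Re\Tr Z_1^\dagger(\log\omega)Z_0$. The vectors
$\psi_x,\psi_y$ have orthogonal supports on $A$ and on $A'$. Hence $\Tr Z_1^\dagger XZ_0=0$
whenever $X$ acts on $B$ alone or on $B'$ alone. So we may replace $\log\omega$ by
$J=\log\omega-\log\omega_B-\log\omega_{B'}$. Also, $\Tr(Z_0K)^\dagger JZ_0$ is purely
imaginary, so we may replace $Z_1$ by $Z_1-Z_0K$. With $m$ and $W$ as in
Lemma~\ref{lem:head},
\begin{equation}\label{eq:der}
\frac{|h'(0)|}\theta\le\frac{4\kappa(\cT)\sqrt W}\theta
\le\frac{C\bar\delta L^{-1/4}\sqrt m}\theta
\le\frac m{8\theta^2}+CL^{-1/2}\bar\delta^2 .
\end{equation}

\emph{Rescaling.} Proposition~\ref{prop:scale}, with $\delta=C\bar\delta$, provides an
$R\in[rM^{-p},r]$ with $h[R]\le h[\theta]+C\bar\delta^2/L$. In particular, $R\ge2\theta$.
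Write $\Gamma_t=\Gamma(x+ty)$. The unnormalized input marginals are affine in $t^2$, so that
$\Gamma_t=h(t)-G(t^2)$ for a convex function $G$, by the convexity of $\widehat H$. Since
$(G(t^2)-G(0))/t^2$ is nondecreasing,
\[
\frac{\Gamma_R-\Gamma_0-Rh'(0)}{R^2}\le
\frac{\Gamma_\theta-\Gamma_0-\theta h'(0)}{\theta^2}+\frac{C\bar\delta^2}L .
\]
Lemma~\ref{lem:head} gives $\Gamma_0\ge m/2$, as well as
$\Gamma_\theta\le\eta Q(x)+\eta\theta^2\bar\delta^2\le m/4+\eta\theta^2\bar\delta^2$. With
\eqref{eq:der}, we conclude that
\[
\frac{\Gamma_R}{R^2}\le\frac{\Gamma_\theta}{\theta^2}-\frac{3\Gamma_0}{4\theta^2}
+\frac{|h'(0)|}\theta+\frac{C\bar\delta^2}L
\le\frac m{\theta^2}\Big(\frac14-\frac38+\frac18\Big)+(\eta+CL^{-1/2})\bar\delta^2 .
\]
Take $s'=x+Ry$. Its entries are nonincreasing because $R\le x_k$. Finally,
$Q(s')\ge R^2\bar\delta^2$ and $s'_{k+1}\ge d^{-1/2}rM^{-p}$.
\end{proof}

\begin{proposition}\label{prop:regular}
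Let $j$ be the first index with $\delta_j>e^{-L}$, or $j=d$ if there is none. If there is an
$L^{-1/2}$-bad vector, then there is a $CL^{-1/2}$-bad vector $s$ with
$s_j\ge L_j^{-qd}s_1$.
\end{proposition}

\begin{proof}
We arrange successively, for $k=1,\dots,j$, that
\begin{equation}\label{eq:ind}
s_{l+1}\ge L_k^{-q}s_l\qquad\text{for all }l<k .
\end{equation}
There is nothing to do if $\delta_k=0$, and in particular for $k=1$. Suppose that
\eqref{eq:ind} holds for some $k<j$, and that $\delta_{k+1}>0$. We apply
Lemma~\ref{lem:step} at the positions $i=k,k-1,\dots,1$, in this order, with $M=2L_{k+1}$.
The application at $i$ changes no ratio of consecutive entries other than $s_{i+1}/s_i$,
and it ensures that
\[
s_{i+1}/s_i\ge d^{-1/2}(2L_{k+1})^{-2p-2}\ge L_{k+1}^{-q}.
\]
Its hypotheses hold for the following reasons. The head at $i$ still has all ratios at least
$L_k^{-q}\ge L_i^{-q}$, and $\delta_i\le e^{-L}$ because $i<j$. So this head is regular. The
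applications at $k,\dots,i+1$ ensure that the normalized tail has
$y_{k+1}\ge d^{-1/2}L_{k+1}^{-qd}$. Hence $\bar\delta\ge y_{k+1}\delta_{k+1}\ge e^{-2L_{k+1}}$.

This establishes \eqref{eq:ind} for $k+1$. There are at most $d^2$ applications in all, so
$\eta$ stays below $CL^{-1/2}\le L^{-1/4}$.
\end{proof}

\section{Final steps for channels close to an entanglement-breaking channel}

So far $\cN$ has been arbitrary. We now use its proximity to an entanglement-breaking channel
and prove additivity with a remainder term.

\begin{theorem}\label{thm:EB}
For every $d$ there are $\epsilon,c>0$ with the following property. Suppose that $\cN$ has
input dimension at most $d$, and that one of its dilations is within operator norm $\epsilon$
of a dilation of an entanglement-breaking channel. Then, for every channel $\cM$ and every
pure input,
\[
\Gamma\ge c\,\big[I(B;A')+I(A;B')\big]^4 .
\]
\end{theorem}

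\begin{proof}
Restrict both channels to the Schmidt supports of the input, which preserves the hypothesis.
Since there are finitely many possible ranks, we may assume that the rank is $d$. Use the
Schmidt bases, in order of nonincreasing coefficients, in Section~\ref{sec:schmidt}. If
$\delta_d=0$, both sides vanish. So assume that $\delta_d>0$. Then $Q>0$ on all bad vectors.

\emph{Choice of $L$.} Let $L^{(0)}$ be sufficiently large in terms of $d$, put
$L^{(i+1)}=\exp(10L^{(i)})$, and take $\epsilon=\exp(-L^{(2d)})$. The $2d+1$ intervals
\[
\big(e^{-L},\,L^{-1/10}\big),\qquad L\in\{L^{(0)},\dots,L^{(2d)}\},
\]
are disjoint. Fix an $L$ whose interval contains none of the $2d$ numbers $\kappa_l,\kappa'_l$.

\emph{There is no $L^{-1/2}$-bad vector.} Suppose that there is one. Take $s$ and $j$ from
Proposition~\ref{prop:regular}, with $\|s\|_2=1$, so that $\Gamma\le CL^{-1/2}Q$. If
$\delta_d\le e^{-L}$, then $s$ is itself a regular head. Lemma~\ref{lem:head} gives
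$\Gamma\ge cQ$, which is a contradiction for large $L$.

Otherwise $\delta_j\ge L^{-1/10}$ and $L_j=L$. Thus $Q\ge s_j^2\delta_j^2\ge L^{-C}$, which is
far larger than $e^{-L}\ge\epsilon$. By \eqref{eq:EB} and Lemma~\ref{lem:cont}, we have
$I(B;B')\le\chi_2+C\epsilon$. Therefore
\[
\chi_1\le\Gamma+C\epsilon\le CL^{-1/2}Q .
\]
Let $i$ be the last index with $\kappa_i\le e^{-L}$. Since $\kappa_l\ge L^{-1/10}$ for $l>i$,
\eqref{eq:lower} gives $\sum_{l>i}s_l^2\le CL^{-3/10}Q$. So the quantity $x$ in
\eqref{eq:upper} satisfies $x^2\le CL^{-3/10}Q$, and
\[
I(B;B')\le CL^{-3/10}(\log L)\,Q .
\]
But then $\Gamma=\chi_1+\chi_2-I(B;B')\ge(c-CL^{-3/10}\log L)\,Q$. This is again a
contradiction for large $L$.

\emph{Conclusion.} The original input therefore satisfies $\Gamma\ge(L^{(2d)})^{-1/2}Q$. It
remains to check that $I(B;A')+I(A;B')\le CQ^{1/4}$. This is clear if $Q>d^{-2}$. Otherwise,
let $i$ be the last index with $s_i^2\ge\sqrt Q$. Then $\delta_i\le Q^{1/4}$ and
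$\sum_{l>i}s_l^2\le d\sqrt Q$, and \eqref{eq:upper} applies to both channels.
\end{proof}

\section{Channels close to a Hadamard channel, and consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\varepsilon_d=\epsilon^2$, with $\epsilon$ from Theorem~\ref{thm:EB}. By \eqref{eq:ksw},
the channels $\cN$ and $\cE$ have dilations at distance at most $\epsilon$. If $\cE$ is
entanglement-breaking, Theorem~\ref{thm:EB} gives $\Gamma\ge0$. If $\cE$ is Hadamard, the same
two isometries dilate $\cN^c$ and the entanglement-breaking channel $\cE^c$. Applying
Theorem~\ref{thm:EB} to $\cN^c$ and $\cM^c$ leaves $\Gamma$ unchanged and gives
\begin{equation}\label{eq:had}
\Gamma\ge c\,I(E;A')^4\ge0 .\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take an ensemble $\{p_x,\psi_x\}$ of pure inputs to $\cN\otimes\cM$. Subadditivity of the
entropy of the average output and convexity of $\widehat H$ give
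\begin{equation}\label{eq:ens}
I(X;BB')\le\chi(\cN)+\chi(\cM)-\sum_xp_x\Gamma(\psi_x).
\end{equation}
Thus $\chi$ is additive, and induction gives $C(\cN)=\chi(\cN)$. Cheng and Tomamichel
\cite[Theorem~5]{CT26} proved that, for every finite-dimensional channel, the success
probability decays exponentially at all rates above $C(\cN)$; see also \cite{BT26}. This
proves the first part.

For the second part we use \cite[Theorem~1.1]{SF26}, in the form in which it is applied in
\cite[Section~2.4]{ZF26}. It says that the stated expansion holds provided that, along every
sequence of channels $\cM$ and input ensembles on $AA'$,
\[
\chi(\cN\otimes\cM)-I(X;BB')\to0\quad\Longrightarrow\quad I(A;B'|X)-I(B;B'|X)\to0 .
\]
As in \cite{ZF26}, we may take the signals to be pure, by letting $\cM$ discard a purifying
system. By \eqref{eq:ens}, the premise implies that $\sum_xp_x\Gamma(\psi_x)\to0$. For each
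signal, the nonnegative difference $I(A;B')-I(B;B')$ is at most $I(A;B')$. Since the state on
$BEB'E'$ is pure, this difference also equals $I(E;B'|B)=I(E;B'|E')\le I(E;A')$. By
Theorem~\ref{thm:EB} in the entanglement-breaking case, and by \eqref{eq:had} in the Hadamard
case, it is at most $C\Gamma(\psi_x)^{1/4}$. Jensen's inequality now verifies the criterion.

Finally, $\widehat H_\cN(\rho)$ is the entanglement of formation $E_F$ of $V\rho V^\dagger$
\cite{MSW04}. Taking $\cM$ to be a partial trace in \eqref{eq:strong} shows that
$E_F(V\rho V^\dagger\otimes\sigma)=E_F(V\rho V^\dagger)+E_F(\sigma)$ for every bipartite state
$\sigma$. The entanglement cost is the regularization of $E_F$ \cite{HHT01}, and the third
part follows.
\end{proof}

\subsection{Low-noise channels as a special case}

Suppose that some decoder brings $\cN$ sufficiently close to the identity channel in diamond
norm. Then $\cN^c$ is close to a constant channel \cite{KSW08}, and constant channels are
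entanglement-breaking. So $\cN^c$ is strongly additive, and hence so is $\cN$. This recovers
the additivity theorem of Zhang and Fang \cite{ZF26}, although not their optimal exponential
radius. Theorem~\ref{thm:main} applies equally to small perturbations of an arbitrary
classical channel, measurement, or generalized dephasing channel, however noisy that channel
may be.

\section{Conclusion}

In each fixed input dimension, the entanglement-breaking and Hadamard channels lie in the
interior of the set of strongly additive channels, with a radius that is uniform in the output
dimension. The boundary that limits the usual arguments is thus not a boundary of additivity.
Entanglement breaking entered the proof at a single point, through \eqref{eq:EB}. The
rescaling of Section~\ref{sec:rescale} holds for every pair of channels, and it may be useful
near other additive families.

Two questions remain open here. The first is the size of the best radius. It is at most
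exponentially small in $d$ by \cite{ZF26}, whereas our choice of $L$ gives only an inverse
tower. The second is whether a neighborhood of the entanglement-breaking channels also has
additive sandwiched R\'enyi Holevo information for all orders $\alpha>1$. We have treated only
the von Neumann case.

\begin{thebibliography}{99}
\bibitem{AF26} G. Adesso and K. Fang. Entanglement cost of all qubit-qudit states.
arXiv:2612.26557, 2026.
\bibitem{AHW00} G. G. Amosov, A. S. Holevo, and R. F. Werner. On some additivity problems in
quantum information theory. arXiv:math-ph/0003002, 2000.
\bibitem{BT26} S. Beigi and M. Tomamichel. Strong converses for quantum channel capacities from
blowing-up lemmata. arXiv:2609.11771, 2026.
\bibitem{CT26} H.-C. Cheng and M. Tomamichel. No information transmission through quantum
channels above capacity. arXiv:2609.08998, 2026.
\bibitem{GF13} G. Gour and S. Friedland. The minimum entropy output of a quantum channel is
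locally additive. \emph{IEEE Trans. Inf. Theory} 59:603, 2013.
\bibitem{Has09} M. B. Hastings. Superadditivity of communication capacity using entangled
inputs. \emph{Nature Physics} 5:255, 2009.
\bibitem{HHT01} P. Hayden, M. Horodecki, and B. M. Terhal. The asymptotic entanglement cost of
preparing a quantum state. \emph{J. Phys. A} 34:6891, 2001.
\bibitem{Hei23} O. Hein\"avaara. Tracial joint spectral measures. arXiv:2310.03227, 2023.
\bibitem{Hol98} A. S. Holevo. The capacity of the quantum channel with general signal states.
\emph{IEEE Trans. Inf. Theory} 44:269, 1998.
\bibitem{Hol07} A. S. Holevo. Complementary channels and the additivity problem.
\emph{Theory Probab. Appl.} 51:92, 2007.
\bibitem{HS04} A. S. Holevo and M. E. Shirokov. On Shor's channel extension and constrained
channels. \emph{Commun. Math. Phys.} 249:417, 2004.
\bibitem{KMNR07} C. King, K. Matsumoto, M. Nathanson, and M. B. Ruskai. Properties of conjugate
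channels with applications to additivity and multiplicativity. \emph{Markov Process. Related
Fields} 13:391, 2007.
\bibitem{KSW08} D. Kretschmann, D. Schlingemann, and R. F. Werner. The information-disturbance
tradeoff and the continuity of Stinespring's representation. \emph{IEEE Trans. Inf. Theory}
54:1708, 2008.
\bibitem{LKDW18} F. Leditzky, E. Kaur, N. Datta, and M. M. Wilde. Approaches for approximate
additivity of the Holevo information of quantum channels. \emph{Phys. Rev. A} 97:012332, 2018.
\bibitem{LR99} A. Lesniewski and M. B. Ruskai. Monotone Riemannian metrics and relative entropy
on noncommutative probability spaces. \emph{J. Math. Phys.} 40:5702, 1999.
\bibitem{MSW04} K. Matsumoto, T. Shimono, and A. Winter. Remarks on additivity of the Holevo
channel capacity and of the entanglement of formation. \emph{Commun. Math. Phys.} 246:427, 2004.
\bibitem{SW97} B. Schumacher and M. D. Westmoreland. Sending classical information via noisy
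quantum channels. \emph{Phys. Rev. A} 56:131, 1997.
\bibitem{Sho02} P. W. Shor. Additivity of the classical capacity of entanglement-breaking
quantum channels. \emph{J. Math. Phys.} 43:4334, 2002.
\bibitem{SF26} Z. Song and K. Fang. Second-order classical capacity of several classes of
quantum channels. arXiv:2612.05246, 2026.
\bibitem{Qubit26} Strong additivity of minimum output von Neumann entropy for all qubit-input
channels. arXiv:2612.35180, 2026.
\bibitem{VDC02} G. Vidal, W. D\"ur, and J. I. Cirac. Entanglement cost of bipartite mixed
states. \emph{Phys. Rev. Lett.} 89:027901, 2002.
\bibitem{WWY14} M. M. Wilde, A. Winter, and D. Yang. Strong converse for the classical capacity
of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy.
\emph{Commun. Math. Phys.} 331:593, 2014.
\bibitem{Wu26} P. Wu. Classical communication over quantum channels: does entanglement help in
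nature? arXiv:2610.40585, 2026.
\bibitem{ZF26} M. Zhang and K. Fang. Classical capacity of low-noise quantum channels.
arXiv:2612.28529, 2026.
\end{thebibliography}

\end{document}
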